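# Learning stability of constrained switching linear systems from trajectory endpoints: a finite but uncomputable horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained switching linear systems of which only the first and last continuous states of trajectories are observed. Given the dimension and bounds on the numbers of modes and graph nodes, we ask up to which length the exact laws of these observations must be known in order to determine stability. We show that a finite length always suffices, whatever the matrices are.

We then show that this length cannot be computed. When switching sequences are sampled uniformly, it exceeds every computable function of the number of nodes, already for six rational $4\times4$ matrices. When the sampling distribution is unknown, it is computable in dimension one and has no computable bound in any higher dimension. Both lower bounds are worst-case statements and use singular matrices.

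## 1 Introduction

Switching linear systems describe plants that jump between finitely many linear modes. Often some sequences of modes cannot occur, as in a network that never drops three packets in a row. The admissible sequences are then encoded by a labeled graph, and one speaks of a *constrained switching linear system* (CSLS). Such a system is stable exactly when its *constrained joint spectral radius* (CJSR) is less than one [3, 4].

Without a model, the CJSR has to be bounded from data. Probabilistic bounds were first obtained for unconstrained switching [5, 6], where they have recently been sharpened for noisy data [7]. Banse, Wang and Jungers [1, 2] treat the constrained case. In the harder setting of [1], nodes and modes are hidden, and an experiment reveals only the endpoints of a trajectory of length $l$. Their bound relies on the joint spectral radius of the admissible products of length $l$, whose $l$-th root tends to the CJSR as $l\to\infty$.

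The observer in [1, Problem 2] knows the nodes of the graph, but the bound does not use this knowledge. One may hope that it allows us to stop at a finite length. If the nodes are visible, length one reveals the whole system. If the modes are visible and there are $q$ nodes, lengths up to $2^{q+1}$ suffice, by the subset construction. Linear bounds are likewise known for finite-state stochastic processes (see [8] and references therein). To our knowledge, the question has not been asked for endpoint observations.

**Contributions.** We call *horizon* the least $L$ such that the laws of the observations of lengths at most $L$ determine stability, for all systems of dimension $n$ with at most $m$ modes and $q$ nodes. We prove three results.

1. The horizon is finite, and it is computable for $n=1$ (Theorem 1).
2. In the sampling model of [1], with $n=4$ and $m=6$, it eventually exceeds every computable function of $q$ (Theorem 2). The witnesses are a stable and an unstable system with the same matrices, whose graphs differ in one edge.
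3. If the sampling distribution is unknown, the horizon has no computable bound already for $n=2$ and a fixed number of modes (Theorem 3).

These lower bounds differ in nature from the undecidability of "joint spectral radius $\le1$" [9]. They apply to an observer with unlimited computing power and unlimited data, because the two systems produce identically distributed observations. They use singular matrices, and the two CJSRs are necessarily very close (Remark 2).

Several ideas come from earlier work. Obtaining finite horizons from Hilbert's basis theorem is classical [10, 11]. Equivalence of nondeterministic transducers is undecidable [12], whereas equivalence with multiplicities is decidable, with short witnesses [13, 14]. Uniform sampling does reveal multiplicities, so Theorem 2 needs another mechanism, which is an exact cancellation. Discarding faulty computations through vanishing products also appears in [15]. The reduction from Hilbert's tenth problem in Theorem 3 is in the spirit of Krob's work on tropical automata [16].

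**Outline.** Section 2 recalls the model. Section 3 defines the horizon and proves that it is finite. Sections 4 and 5 contain the two lower bounds.

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathrm{Id}$ for the identity matrix and $\mathbf e_1$ for the first basis vector. The length of a word $p$ is $|p|$, and $|p|_a$ counts its letters $a$.

## 2 Preliminaries

**Definition 1** (CSLS). A CSLS $S(\mathcal G,\mathcal A)$ *of size* $(n,m,q)$ consists of real $n\times n$ matrices $\mathcal A=(A_1,\dots,A_m)$ and a strongly connected directed graph $\mathcal G$. The graph has at most $q$ nodes and a nonempty set of edges labeled in $[m]$.

Let $\mathcal L_{\mathcal G,l}$ be the set of words read along paths of length $l$. For $\sigma=\sigma_1\cdots\sigma_l$, put $A_\sigma=A_{\sigma_l}\cdots A_{\sigma_1}$. We denote by $\mathcal A^{(l)}_{\mathcal G}$ the *set* of the products $A_\sigma$ with $\sigma\in\mathcal L_{\mathcal G,l}$. We denote by $\mathcal M^{(l)}_{\mathcal G}$ the corresponding *multiset*, with one element per word. The CJSR is

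$$\rho(\mathcal G,\mathcal A)=\lim_{l\to\infty}\max\{\|A\|^{1/l}: A\in\mathcal A^{(l)}_{\mathcal G}\},$$

and the system is stable if and only if $\rho(\mathcal G,\mathcal A)<1$ [3].

An *observation of length $l$* is a pair $(x,A_\sigma x+w)$, with $x$, $\sigma$, $w$ independent. The state $x$ is uniform on the unit sphere. The noise $w$ has a fixed law of bounded support, possibly $w=0$. We consider two settings for $\sigma$.

- In the *uniform setting*, $\sigma$ is uniform on $\mathcal L_{\mathcal G,l}$ and the observer knows $|\mathcal L_{\mathcal G,l}|$. This is the model of [1, Section 4].
- In the *distribution-free setting*, for each $l$ the word $\sigma$ has an unknown law with support $\mathcal L_{\mathcal G,l}$. Related models appear in [1, Remark 3] and [7].

**Proposition 1.** *The law of an observation and the law of $A_\sigma$ determine each other.*

*Proof.* One direction is clear. Conversely, suppose that two finitely supported laws of $A_\sigma$ give the same observations. The Fourier transform of the noise is analytic and not identically zero, so it is nonzero on a dense set. Hence the two laws of $A_\sigma x$ agree for almost every $x$. For almost every $x$, the map $A\mapsto Ax$ is also injective on the union of the two supports. ∎

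In the uniform setting, two systems are therefore indistinguishable at length $l$ exactly when their multisets $\mathcal M^{(l)}$ agree. In the distribution-free setting, they admit identically distributed observations exactly when their sets $\mathcal A^{(l)}$ agree. Indeed, the laws of $\sigma$ can then be chosen to make $A_\sigma$ uniform on the common set.

## 3 The observation horizon

### 3.1 Problem formulation

**Definition 2** (Horizon). $H(n,m,q)$ is the least $L$ such that any two systems of size $(n,m,q)$ with the same multisets $\mathcal M^{(l)}$ for all $l\le L$ have the same CJSR. The number $\widehat H(n,m,q)$ is defined in the same way with the sets $\mathcal A^{(l)}$.

Asking only that both systems be stable or both unstable gives the same numbers. If two CJSRs differ, it suffices to divide all matrices by a number lying strictly between them.

**Problem 1.** Decide whether $H$ and $\widehat H$ are finite and, if so, whether they can be bounded effectively.

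### 3.2 Results

**Theorem 1.** *For all $n,m,q$, one has $H(n,m,q)\le\widehat H(n,m,q)<\infty$. For $n=1$, both horizons are computable functions of $(m,q)$.*

*Proof.* The first inequality holds because equal multisets have equal underlying sets.

(i) Fix two graphs $\mathcal G,\mathcal G'$. Let $V_L\subset\mathbb R^{2mn^2}$ consist of the pairs $(\mathcal A,\mathcal A')$ whose sets of products agree for all $l\le L$. It is the common zero set of the polynomials

$$\prod_{\sigma'\in\mathcal L_{\mathcal G',l}}\|A_\sigma-A'_{\sigma'}\|_F^2,\qquad \sigma\in\mathcal L_{\mathcal G,l},\quad l\le L,$$

and of those obtained by exchanging the two systems. By Hilbert's basis theorem, the chain $V_1\supseteq V_2\supseteq\cdots$ is constant from some index on. At that index, the sets of products agree for all lengths, so the CJSRs agree. Up to renaming nodes and deleting duplicate edges, there are finitely many pairs of graphs. Hence $\widehat H<\infty$.

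(ii) For $n=1$, the CJSR is the maximum of $|A_\sigma|^{1/|\sigma|}$ over the labels $\sigma$ of simple cycles. The statement that a given $L$ suffices is then a first-order sentence over the reals, which is decidable [17]. Testing $L=0,1,2,\dots$ terminates by (i). ∎

## 4 Uniformly sampled switching sequences

In this section we show that $H$ has no computable bound. We first encode the run of a counter machine as a word. We then build matrices for which all incorrect runs cancel out of the data.

### 4.1 Balanced words

Write a word $p$ over $\{I,D,Z\}$ as $p_1Zp_2Z\cdots Zp_r$, with *segments* $p_i\in\{I,D\}^*$. Let $p_0$ and $p_{r+1}$ be empty. We call $p$ *balanced* if

$$|p_i|_I=|p_{i+1}|_D\qquad\text{for all }0\le i\le r.$$

**Lemma 1.** *For every computable $\varphi$ there is a constant $C$ with the following property. For each $k\ge1$, some nondeterministic automaton with at most $Ck$ states accepts a balanced word, but accepts no balanced word of length at most $\varphi(k)$. It has one initial state, with a loop $D$, and one final state, with a loop $I$. Each state lies on an accepting path.*

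*Proof.* We use Minsky's encoding of counters by prime powers [18]. Take a deterministic counter machine that starts with empty counters, loads $k$ by $k$ increments, and then runs a fixed program that computes $\varphi(k)+1$ in a fresh counter. It has $O(k)$ instructions and halts after more than $\varphi(k)$ steps. Assign a distinct prime $\pi$ to each counter, and encode the contents $c_\pi$ by $N=\prod\pi^{c_\pi}$.

The automaton first reads a word of $D^*IZ$ and then follows the control graph of the machine. For each instruction it reads one of the following segments, and then $Z$:

- $(DI^\pi)^*$ for an increment;
- $(D^\pi I)^*$ for the branch "nonzero, decrement";
- $(D^\pi I^\pi)^*D^aI^a$, with $0<a<\pi$, for the branch "zero".

The halting instruction is the final state, and it carries loops $I$ and $D$. We delete the states that lie on no accepting path.

In a balanced accepted word, the first segment is $I$, which encodes empty counters. If a segment has $N$ letters $I$, the next has $N$ letters $D$. This forces the correct branch, and the number of letters $I$ in the new segment encodes the updated counters. Thus a balanced accepted word follows the true run and has a letter $Z$ for each step. Conversely, the true run, followed by a last segment $D^N$, gives such a word. ∎

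A *marked word* is a word over $\{I_0,I_1,D_0,D_1,Z\}$. Its subscripts are its *bits*, and erasing them gives its *skeleton*. We let the five letters act linearly on $\mathbb R^4$:

$$\begin{aligned}
I_\epsilon&:(h,s,t,z)\mapsto(h,\ s+\epsilon h,\ t,\ z+h+2s),\\
D_\delta&:(h,s,t,z)\mapsto(h,\ s,\ t-h,\ z+h-2\delta t),\\
Z&:(h,s,t,z)\mapsto(h,\ 0,\ s,\ z).
\end{aligned}\tag{1}$$

Let $Q(b)$ be the value of $z$ after reading the marked word $b$ from $(1,0,0,0)$. The cancellation in the next lemma is of the same kind as the orthogonality of the Stieltjes–Wigert polynomials [19].

**Lemma 2.**

*(a) $Q(b)$ is an integer and $0\le Q(b)\le|b|^2$. Moreover, $Q(b)=0$ if and only if the skeleton of $b$ is balanced and all bits equal $1$.*

*(b) On the marked words with a given unbalanced skeleton, there is an involution that flips exactly one bit and preserves $Q$.*

*Proof.* Fix $0\le i\le r$. Let $\epsilon_0,\dots,\epsilon_{J-1}$ be the bits of the letters $I$ in $p_i$, numbered from last to first. Let $\delta_0,\dots,\delta_{J'-1}$ be the bits of the letters $D$ in $p_{i+1}$, numbered from first to last. Put $a=\sum\epsilon_\nu$ and $a'=\sum\delta_\nu$.

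The bit $\epsilon_\nu$ is stored in $s$ while $\nu$ further letters $I$ of $p_i$ are read. The letter carrying $\delta_\nu$ is read when $t=a-\nu$. These $J+J'$ letters therefore contribute

$$Q_i=J+J'+2\sum_\nu\nu\epsilon_\nu+2\sum_\nu\nu\delta_\nu-2aa'$$

to $z$, and $Q=\sum_iQ_i$. Each bit occurs in exactly one $Q_i$.

(a) We have $2\sum\nu\epsilon_\nu\ge a(a-1)$, and likewise for $a'$. Hence

$$(a-a')^2+(J-a)+(J'-a')\le Q_i\le J^2+J'^2.$$

So $Q_i\ge0$, and $Q_i=0$ forces $J=a=a'=J'$. In that case $Q_i$ does vanish.

(b) Take the least $i$ with $J\ne J'$. If $J'<J$, then $a'\le J-1$, so the bit $\epsilon_{a'}$ exists. Its coefficient in $Q_i$ is $2a'-2a'=0$. Flipping it changes neither $Q$ nor $a'$, so this is the required involution. If $J<J'$, flip $\delta_a$ instead. ∎

### 4.2 Results

**Theorem 2.** *Let $\varphi$ be any computable function. For all sufficiently large $q$, there are six rational $4\times4$ matrices $\mathcal A$ and two graphs $\mathcal G_0,\mathcal G_1$ such that*

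$$\mathcal M^{(l)}_{\mathcal G_0}=\mathcal M^{(l)}_{\mathcal G_1}\quad\text{for all }l\le\varphi(q),\qquad\rho(\mathcal G_1,\mathcal A)<1\le\rho(\mathcal G_0,\mathcal A).$$

*The graphs share a set of at most $q$ nodes and differ only in the source of one edge. In particular, $H(4,6,q)>\varphi(q)$.*

*Proof.* We may assume that $\varphi$ is nondecreasing. Apply Lemma 1 to $k\mapsto\varphi(k^2)$, and take $k=\lfloor q/(2C)\rfloor$. For large $q$ we have $k^2\ge q$. The automaton then has at most $q/2$ states and accepts no balanced word of length at most $\varphi(q)$. Let $p^*$ be a balanced word that it accepts, and put $T=|p^*|+1$.

(i) *The graphs.* The nodes are the pairs (state, parity). Each transition $I$ or $D$ is replaced by its two marked versions. A bit $0$ switches the parity, while a bit $1$ and the letter $Z$ preserve it.

Let $\mathsf i$ and $\mathsf f$ be the initial and final states. To obtain $\mathcal G_c$, add one edge with a sixth label $\#$, from $(\mathsf f,c)$ to $(\mathsf i,0)$. The loops at $\mathsf i$ and $\mathsf f$ allow either parity to be reached there, so both graphs are strongly connected.

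Let $B_c$ be the set of marked words whose skeleton is accepted and whose number of zero bits is $c$ modulo $2$. The words without $\#$ are the same in both graphs. The other words of $\mathcal G_c$ are exactly

$$u\,\#\,b_1\,\#\cdots\#\,b_r\,\#\,v,\qquad r\ge0,\quad b_i\in B_c.\tag{2}$$

Here $u$ labels a $\#$-free path ending at $(\mathsf f,c)$, and $v$ labels a $\#$-free path starting at $(\mathsf i,0)$. Exchanging the two parities is a symmetry of the $\#$-free edges. Hence the possible words $u$ and $v$ do not depend on $c$.

(ii) *The matrices.* Put $\theta=T/(T+1)$ and $\tau=1/(T\theta^T)$. The sequence $\tau\ell\theta^\ell$, $\ell\ge1$, has maximum $1$, attained at $\ell=T$. Choose a rational $\eta\in(0,1)$ with $\eta\tau\ell^2\theta^\ell<1$ for all $\ell$.

In each map of (1), replace the increment $\Delta$ of $z$ by $h-\eta\Delta$, where $\Delta=0$ for the letter $Z$. Then multiply the whole map by $\theta$. This defines five matrices, and the sixth is

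$$A_\#(h,s,t,z)=\tau\theta\,(z+h,0,0,0).$$

For a marked word $b$ and $\ell=|b|+1$, we obtain

$$A_\#A_b\,\mathbf e_1=f(b)\,\mathbf e_1,\qquad f(b)=\tau\theta^\ell\big(\ell-\eta Q(b)\big).$$

The range of $A_\#$ is spanned by $\mathbf e_1$. The product along (2) therefore equals

$$f(b_1)\cdots f(b_r)\,A_vA_\#A_u.\tag{3}$$

(iii) *The data agree.* Let $l\le\varphi(q)$. In a word (2) of length $l$, every $b_i$ has an unbalanced skeleton. Apply the involution of Lemma 2(b) to each $b_i$. This maps the words of $B_0$ with that skeleton onto those of $B_1$, and it preserves $f$. By (3), we obtain a bijection $\mathcal L_{\mathcal G_0,l}\to\mathcal L_{\mathcal G_1,l}$ that preserves products.

(iv) *The first system is unstable.* Let $b^*\in B_0$ be $p^*$ with all bits equal to $1$. Then $Q(b^*)=0$ and $f(b^*)=1$. Repeating $b^*\#$ fixes $\mathbf e_1$, so $\rho(\mathcal G_0,\mathcal A)\ge1$.

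(v) *The second system is stable.* Every $b\in B_1$ has a zero bit, so $1\le Q(b)\le\ell^2$. Consequently,

$$|f(b)|\le\tau\theta^\ell\max(\ell-\eta,\ \eta\ell^2)<1.$$

The $\ell$-th root of the middle term tends to $\theta<1$. Thus there is $\gamma\in[\theta,1)$ with $|f(b)|\le\gamma^{|b|+1}$ for all $b\in B_1$.

By (1), a $\#$-free product of length $\ell$ has norm $O(\ell^2\theta^\ell)$. Together with (3), this shows that all admissible products of length $l$ have norm $O(l^4\gamma^l)$. Hence $\rho(\mathcal G_1,\mathcal A)\le\gamma<1$. ∎

Theorem 2 limits every data-driven method, whatever the number of samples.

**Corollary 1.** *In the uniform setting, consider a method that uses only the data of lengths at most $\varphi(q)$, with $\varphi$ computable. Suppose that, on every system of size $(4,6,q)$, it returns a number $\bar\rho\ge\rho(\mathcal G,\mathcal A)$ with probability at least $1-\beta$. Then, for all large $q$, there is a stable system of that size on which it returns $\bar\rho<1$ with probability at most $\beta$. This remains true if the method is given the matrices.*

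*Proof.* The output has the same law on the two systems of Theorem 2. On $S(\mathcal G_0,\mathcal A)$, the event $\bar\rho<1$ is an error. ∎

**Remark 1.** In dimension five, the matrices can be fixed once and for all. Add a coordinate $g$. Let the five letters fix $g$ and act on $(h,s,t,z)$ by one half of the maps (1). Let $\#$ send the state to $(g+h-z)(1,1,0,0,0)$.

Then (3) holds with $f(b)=1+2^{-|b|}(1-Q(b))$. This number lies in $[0,1]$ for $b\in B_1$ and exceeds $1$ for $b^*$. The $\#$-free products are bounded, so the same proof gives $\rho(\mathcal G_1,\mathcal A)\le1<\rho(\mathcal G_0,\mathcal A)$.

**Remark 2.** The two CJSRs in Theorem 2 must be very close, by the standard moment argument (see [20]). Fix an integer $p\ge1$, and let $\mu_l=\sum_{\sigma\in\mathcal L_{\mathcal G,l}}\mathbb E_x\|A_\sigma x\|^{2p}$. Determinize the graph and let the matrices act on forms of degree $2p$. This shows that $\mu_l$ satisfies a linear recurrence of order at most $d=2^q\binom{n+2p-1}{n-1}$.

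Two systems whose multisets agree up to length $2d$ therefore have the same $\mu_l$ for all $l$. The growth rate of $\mu_l$ lies between $\rho^{2p}$ and $m\rho^{2p}$, so their CJSRs agree within a factor $m^{1/(2p)}$. In the uniform setting, each fixed relative accuracy thus has an explicit horizon, although the exact stability question has no computable one.

## 5 Unknown sampling distribution

When the frequencies of the products carry no information, the phenomenon already occurs in the plane. Two dimensions leave no room for the registers of (1), so we replace counter machines by Diophantine equations.

### 5.1 Arithmetic tools

We use Matiyasevich's theorem [21] in the following form. There is a finite system $\Sigma$ of equations of degree at most two, with integer coefficients and positive integer unknowns $x_1,\dots,x_r$, for which no algorithm decides, given $k$, whether $\Sigma$ has a solution with $x_1=k$.

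We also need the following lemma, proved in Appendix A.

**Lemma 3.** *For every $d\ge1$ there is an integer $K_0$ with the following property. Let $B\ge2$, $b_1,\dots,b_d\in[1,B]$ and $1\le M<b_1\cdots b_d$ be integers, and put $s=B^{K_0}$. Then $M=v_1\cdots v_d$ for some numbers $v_i$ with $0<v_i<b_i$ and $6^sv_i\in\mathbb Z$.*

Finally, put $\psi_t(u)=(u/t)e^{1-u/t}$. For integers $t,u\ge1$,

$$\psi_t(u)\,e^{\theta(u-t)}\le1\qquad\text{whenever }|\theta|\le\frac1{6t^2}.\tag{4}$$

Indeed, the logarithm of the left side is concave in $u$ and vanishes at $u=t$. It is nonpositive at the neighbouring integers, because $\log(1\pm1/t)\mp1/t\le-1/(6t^2)$.

### 5.2 Results

**Theorem 3.** *There is an integer $m_0$ such that no computable function of $q$ bounds $\widehat H(2,m_0,q)$ from above. This holds even for pairs of systems that share the same nonnegative real matrices. Consequently, $(m,q)\mapsto\widehat H(n,m,q)$ is computable if and only if $n=1$.*

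*Proof.* The last claim follows from the first and from Theorem 1, by padding matrices with zeros.

Fix $k$ such that $\Sigma$ has a solution with $x_1=k$. Let $X_k$ be the least value of $x_1+\dots+x_r$ among these solutions. We will prove that

$$\widehat H(2,m_0,C'k)>X_k,\tag{5}$$

where $m_0$ and $C'$ depend only on $\Sigma$. A computable bound on $\widehat H(2,m_0,\cdot)$ would then reduce solvability to a finite search, which is impossible. Unless stated otherwise, implied constants depend only on $\Sigma$.

(i) *Arithmetic conditions.* Replace each equation $F_0=0$ of $\Sigma$ by the two inequalities $1\pm4F_0>0$. Let $\mathcal F$ be the set of the polynomials $1\pm4F_0$. They take only odd values.

Since $4ab=(a+b)^2-(a-b)^2$, each $F\in\mathcal F$ can be written as $\sum_{i=1}^d(\beta_i^2-\alpha_i^2)$. Here $\alpha_i,\beta_i$ are affine forms in $x$ with integer coefficients, and $d$ can be taken independent of $F$. For a new variable $P$, let $a_{F,1},\dots,a_{F,2d}$ be the forms $P\pm\alpha_i(x)$, and let $b_{F,1},\dots,b_{F,2d}$ be the forms $P\pm\beta_i(x)$.

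With $X=\sum x_i$ and $P\ge X$, we have

$$\prod_ia_{F,i}-\prod_ib_{F,i}=P^{2d-2}F(x)+O(P^{2d-4}X^4).\tag{6}$$

Let $K_0$ be given by Lemma 3 for $2d$ factors. Fix an integer $K\ge K_0$ so large that, whenever $P\ge(2X)^K$, all the forms $a_{F,i},b_{F,i}$ take values in $[1,2P]$ and (6) has the sign of $F(x)$.

Let $j$ be a vector of positive integers with coordinates $x_1,\dots,x_r,X,P,N$ and $u_{F,i}$, for $F\in\mathcal F$ and $i\in[2d]$. Write $|j|$ for the sum of its coordinates. We call $j$ *good* if

- (a) $x_1=k$, $X=\sum x_i$, and $u_{F,i}=a_{F,i}(x,P)$ for all $F,i$;
- (b) $P\ge(2X)^K$ and $N\ge(2P)^K$;
- (c) $F(x)>0$ for all $F\in\mathcal F$.

Every good vector has $X\ge X_k$. We fix a good vector $j^*$ by choosing first a solution $x^*$, then $P^*$ large in terms of $x^*$, and then $N^*$ large in terms of $P^*$. How large they must be is specified in step (iii). Stars denote values at $j^*$. Put

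$$\Psi(j)=\prod_\nu\psi_{j^*_\nu}(j_\nu),$$

so that $\Psi(j^*)=1$. We write $\Psi_J$ for the same product with the coordinates in $J$ omitted.

(ii) *Circuits.* Consider the following maps of $\mathbb R^2$, where $c\in\{0,\dots,5\}$:

$$U(h,v)=(h,v+h),\qquad C_c(h,v)=\Big(h,\frac{v+ch}6\Big),\qquad R(h,v)=(v,0),\qquad E(h,v)=(h,0).$$

We list matrices in the order in which they are applied. Each of the following *gadgets*, with a fixed rate $\lambda\in(0,1]$, is a regular set of words. Each of these words multiplies $\mathbf e_1$ by a scalar, called its *value*.

- A *counter* applies $\lambda U$ some number $u\ge1$ of times, and then $R$. The value is $u\lambda^u$.
- A *lossy counter* applies any number of maps $C_c$, then $\lambda\mathrm{Id}$, then $u-1\ge0$ maps from $\{\lambda U,\lambda\mathrm{Id}\}$, and then $R$. The value is $v\lambda^u$ for some $v\in[0,u)$. Every $v\in[0,u)$ with $6^sv\in\mathbb Z$ is obtained with $s+u+1$ letters.
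- A *damper* applies $\lambda\mathrm{Id}$ some number $u\ge0$ of times. The value is $\lambda^u$.
- A *constant* applies one fixed positive multiple of $\mathrm{Id}$.

A *circuit* consists of $E$, a fixed list of gadgets, and $E$ again. The product along any of its words is $E$ times the product of the values of the gadgets. We call this scalar the value of the word.

Let $\Lambda$ be an affine form that does not involve the coordinates in $J$, and whose coefficient of $j_\nu$ is less than $1/j_\nu^*$ for every $\nu$. One counter for each remaining coordinate, together with one constant, produces the values $\Psi_J(j)e^{\Lambda(j)}$ with $O(|j|)$ letters.

(iii) *Test circuits.* We construct a list of circuits, whose number and gadget types depend only on $\Sigma$, with two properties.

- (T1) All their values lie in $[0,\gamma]$ for some $\gamma\in(0,1)$.
- (T2) If $j$ is not good, then $\Psi(j)$ is the value of one of their words of length at most $Ck|j|$, where $C$ is an integer depending only on $\Sigma$.

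*Tests for (a).* Let $\ell(j)$ be the difference of the two sides of an equation in (a), in either order. Using a damper, form a circuit with values

$$\Psi(j)\,e^{\tau\ell(j)}\,e^{-\tau(1+u)},\qquad u\ge0.$$

We have $\ell(j^*)=0$. For $\tau>0$ small in terms of $j^*$, inequality (4) bounds these values by $e^{-\tau}$. If $j$ violates (a), then $\ell(j)\ge1$ for one of these circuits. The choice $u=\ell(j)-1$ gives $\Psi(j)$ with $O(|j|+k)$ letters.

*Tests for (b).* Let $(y,Y)$ stand for $(X,P)$ or $(P,N)$, and put $\lambda=e^{-1/(8Ky^*)}$. Using a damper for $Y$ and $K$ lossy counters, form a circuit with values

$$\Psi_{\{Y\}}(j)\,e^{y/(2y^*)}\cdot\frac{e^{1-Y/Y^*}}{Y^*}\cdot\prod_{i=1}^Kv_i\lambda^{u_i}.$$

We have $\psi_{y^*}(y)e^{y/(2y^*)}\le2$ and $v_i\lambda^{u_i}\le8Ky^*$. The values are thus at most $2e(8Ky^*)^K/Y^*$, which is less than $1$ when $Y^*$ is large in terms of $y^*$.

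Suppose that $Y<(2y)^K$. Let $\omega$ be the power of two in $[2y,4y)$. Choose all $u_i=4y$, and take $v_1=\dots=v_{K-1}=\omega$ and $v_K=Y/\omega^{K-1}<2y$. These numbers have $O(y)$ fractional digits in base $6$. The resulting word has length $O(|j|)$ and value $\Psi(j)$.

*Tests for (c).* Fix $F\in\mathcal F$, drop it from the subscripts, and let $J$ be the set of the coordinates $u_{F,i}$. The affine form

$$\Lambda(x,P)=\sum_{i=1}^{2d}\left(\frac{b_i(x,P)}{b_i^*}-\frac{a_i(x,P)}{a_i^*}\right)$$

vanishes at $j^*$. To estimate its coefficients, group the forms into the pairs $P\pm\beta_i$ and $P\pm\alpha_i$, and use

$$\frac1{P+c}+\frac1{P-c}=\frac2P+O(P^{-3}),\qquad\frac1{P+c}-\frac1{P-c}=O(P^{-2}).$$

As $P^*\to\infty$ with $x^*$ fixed, the coefficient of $P$ is $O((P^*)^{-3})$ and those of the $x_i$ are $O((P^*)^{-2})$, with constants depending on $x^*$. For large $P^*$, inequality (4) therefore gives $\Psi_Je^\Lambda\le1$ everywhere.

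Using $2d$ lossy counters, form a circuit with values

$$\frac{\prod_ib_i^*}{\prod_ia_i^*}\;\Psi_J(j)\,e^{\Lambda(x,P)}\prod_{i=1}^{2d}\frac{v_i}{b_i^*}\,e^{1-u_i/b_i^*}.\tag{7}$$

Each factor of the last product is at most $1$. The values are thus at most $\prod b_i^*/\prod a_i^*$, which is less than $1$ by (6), since $F(x^*)>0$.

Suppose that $j$ satisfies (a) and (b) but not (c). Then $F(x)<0$ for some $F$, so $1\le\prod a_i<\prod b_i$. Lemma 3 with $B=2P$ gives numbers $v_i<b_i$ with $\prod v_i=\prod a_i$. They have at most $(2P)^{K_0}\le N$ fractional digits in base $6$. With $u_i=b_i$, the value (7) becomes

$$\Psi_J(j)\prod_i\frac{a_i}{a_i^*}\,e^{1-a_i/a_i^*}=\Psi(j),$$

and the word has length $O(|j|)$. This proves (T1) and (T2).

(iv) *The graphs.* The *main circuit* has values $\Psi(j)$. In it, we follow each letter $\lambda U$ by $Ck$ letters $\mathrm{Id}$, so that the word associated with $j$ is longer than $Ck|j|$. To each test circuit we add a damper of rate $1$, so that its words can be lengthened at will.

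The graph $\mathcal G$ has a central node. We attach the following circuits to it, each leaving it by one edge and returning by one edge:

- all the test circuits;
- a first copy of the main circuit, with its initial $E$ replaced by the zero matrix;
- a second copy, with its final $E$ replaced by the zero matrix.

The graph $\mathcal G'$ has one more edge. It is labeled $E$ and is parallel to the initial edge of the first copy. Both graphs are strongly connected. They have at most $C'k$ nodes and use at most $m_0$ nonnegative matrices, where $C'$ and $m_0$ depend only on $\Sigma$.

(v) *The sets of products agree for $l\le X_k$.* Every path of $\mathcal G$ is a path of $\mathcal G'$. Conversely, cut a path of $\mathcal G'$ of length $l$ at its visits to the central node.

A complete round that uses the new edge has value $\Psi(j)$ for some $j$ with $X<l\le X_k$. This $j$ is not good. By (T2) and padding, the round can be replaced by a round in a test circuit with the same length and the same product.

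The new edge can otherwise occur only at the start of a last, incomplete round. That round can be moved to the second copy, because it does not reach the final edge. We obtain a path of $\mathcal G$ with the same length and the same product.

(vi) *The CJSRs differ.* Multiply the mode $E$ by $\gamma^{-1/2}$. This divides all values by $\gamma$ and does not affect step (v). The round associated with $j^*$ now has value $1/\gamma>1$, so $\rho(\mathcal G',\mathcal A)>1$.

By (T1), every complete round of $\mathcal G$ now has value in $[0,1]$. A part of a round contains a bounded number of letters $E$, $R$ and constants. Its other letters are lower triangular with diagonal entries in $[0,1]$. Its product therefore has norm at most polynomial in its length. Hence $\rho(\mathcal G,\mathcal A)\le1$, which proves (5). ∎

## 6 Conclusions

Knowing the number of nodes of a CSLS makes its stability identifiable from the laws of endpoint observations of bounded length. However, no computable rule gives a sufficient length for all systems. Under uniform sampling this holds from dimension four on, and under an unknown sampling distribution it holds exactly from dimension two on. With a computable bound on the length, a method that certifies every stable system must therefore rely on further assumptions or on richer observations.

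We have not determined whether $H$ is computable in dimensions two and three. We also have not made $m_0$ explicit, nor minimized the number of modes in Theorem 2.

## Appendix A. Proof of Lemma 3

The argument is the one used to bound gaps between integers composed of given primes [22]. Put $\xi=\log_23$. By Baker's theorem [23, Theorem 3.1], there is a constant $C$ such that $|a+g\xi|\ge(2g)^{-C}$ for all integers $a$ and $g\ge1$.

Let $\delta=1/(dB^d)$. By Dirichlet's theorem, there is an integer $1\le g\le1/\delta$ such that the distance $\vartheta$ from $g\xi$ to $\mathbb Z$ is less than $\delta$. Baker's bound gives $\vartheta\ge(\delta/2)^C$. The multiples $\nu g\xi$, for integers $0\le\nu\le1/\vartheta$, cut $\mathbb R/\mathbb Z$ into arcs of length at most $\vartheta<\delta$.

For each $i<d$, we can therefore choose

$$v_i=2^{\alpha_i}3^{\beta_i}\in[2^{-\delta}b_i,\ b_i),$$

with integers $\alpha_i,\beta_i$ of absolute value at most $B^{K_1}$, where $K_1$ depends only on $d$.

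Put $v_d=M/(v_1\cdots v_{d-1})$. Since $M$ is an integer, $M\le(1-B^{-d})\,b_1\cdots b_d$. Hence

$$v_d\le(1-B^{-d})\,2^{B^{-d}}\,b_d<b_d.$$

All denominators divide $6^{dB^{K_1}}$. As $B\ge2$, we have $dB^{K_1}\le B^{K_0}$ for some $K_0$ depending only on $d$. ∎

## References

[1] A. Banse, Z. Wang, R. M. Jungers. Learning stability guarantees for constrained switching linear systems from noisy observations. arXiv:2302.05249, 2023.

[2] A. Banse, Z. Wang, R. M. Jungers. Learning stability guarantees for data-driven constrained switching linear systems. arXiv:2205.00696, 2022.

[3] X. Dai. A Gel'fand-type spectral radius formula and stability of linear constrained switching systems. *Linear Algebra Appl.* 436, 2012.

[4] M. Philippe, R. Essick, G. E. Dullerud, R. M. Jungers. Stability of discrete-time switching systems with constrained switching sequences. *Automatica* 72, 2016.

[5] J. Kenanian, A. Balkan, R. M. Jungers, P. Tabuada. Data driven stability analysis of black-box switched linear systems. *Automatica* 109, 2019.

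[6] G. O. Berger, R. M. Jungers, Z. Wang. Chance-constrained quasi-convex optimization with application to data-driven switched systems control. arXiv:2101.01415, 2021.

[7] A. Vuille, G. O. Berger, R. M. Jungers. Direct vs. indirect data-driven control: case-study of switched systems stability. arXiv:2608.20207, 2026.

[8] P. Wieczyński. Identifiability of finite-state ε-machines from finite summaries. arXiv:2609.06735, 2026.

[9] V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.

[10] E. D. Sontag. On the observability of polynomial systems, I: finite-time problems. *SIAM J. Control Optim.* 17, 1979.

[11] M. H. Albert, J. Lawrence. A proof of Ehrenfeucht's conjecture. *Theoret. Comput. Sci.* 41, 1985.

[12] T. V. Griffiths. The unsolvability of the equivalence problem for Λ-free nondeterministic generalized machines. *J. ACM* 15, 1968.

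[13] T. Harju, J. Karhumäki. The equivalence problem of multitape finite automata. *Theoret. Comput. Sci.* 78, 1991.

[14] J. Worrell. Revisiting the equivalence problem for finite multitape automata. arXiv:1303.6704, 2013.

[15] M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: zeroness and applications. *Proc. LICS*, 2017.

[16] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Internat. J. Algebra Comput.* 4, 1994.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

[18] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[19] G. Szegő. *Orthogonal Polynomials.* American Mathematical Society, 1939.

[20] V. D. Blondel, Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.* 27, 2005.

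[21] Yu. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[22] R. Tijdeman. On the maximal distance between integers composed of small primes. *Compositio Math.* 28, 1974.

[23] A. Baker. *Transcendental Number Theory.* Cambridge University Press, 1975.
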